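\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\im}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I_N}
\newcommand{\bS}{\mathbf S}
\newcommand{\bs}{\mathbf s}
\newcommand{\be}{\mathbf e}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ud}{U_{\rm dip}}
\DeclareMathOperator{\ns}{null}
\DeclareMathOperator{\spa}{span}
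\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Imag}{Im}

\title{Sharp exponential error estimates for the Fourier spectral approximation of Bogoliubov-de Gennes excitations in a harmonic trap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we analyze the Fourier pseudospectral discretization of the Bogoliubov-de Gennes (BdG) equations around the ground state of a repulsive, harmonically trapped spin-1 condensate in $\R^d$, $d\le3$, with magnetization $|M|<1$. Li, Li, Xie and Zhang gave algebraic error bounds under a compact support hypothesis and, for antiferromagnetic systems, a conjecture on the nullspace.
Firstly, we prove that conjecture for $M\ne0$ and disprove it for $M=0$.
Secondly, we remove both hypotheses and obtain exponential bounds which include the domain truncation. For a fixed excitation, mesh size $h$ and box $[-L,L)^d$, the amplitude error is $O(\eps)$ and the frequency error is $O(\eps^2)$, where $\eps=e^{-\pi a/h}+e^{-bL^2}$. Here $a$ is any positive number below the analyticity width $a_*>0$ of the ground state, and $b$ is any positive number below half the smallest trap frequency $\gamma$. The ground state may be sampled exactly or computed on the same grid.
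Finally, for strictly repulsive interactions, we show that $a_*<\infty$ and that the amplitude exponents are optimal. With $N$ points per direction, the best amplitude rate is $\exp(-(c_*+o(1))N^{2/3})$, where $c_*=\frac12(\pi^2a_*^2\gamma)^{1/3}$. For the sampled ground state the frequency exponents are optimal too: the first among bounds uniform in the grid offset, and the second provided $M\neq0$ in the antiferromagnetic case.
\end{abstract}

\section{Introduction}

An optical trap confines all hyperfine states of an atom at once. A Bose-Einstein condensate (BEC) formed in such a trap has a vector order parameter, and combines superfluidity with magnetic order \cite{Ho}. At low temperature, a spin-1 BEC is modelled by a wave function $\Psi=(\psi_1,\psi_0,\psi_{-1})^\top$ on $\R^d$, $d\le3$, which solves the Gross-Pitaevskii equations
\[
\im\partial_t\Psi=\big(\cL+\beta_n|\Psi|^2+\beta_s\,\bS\cdot\bs(\Psi)\big)\Psi,\qquad
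\cL=-\tfrac12\Delta+V,\qquad V(x)=\tfrac12\sum_{j=1}^d\gamma_j^2x_j^2 .
\]
We order the axes so that $\gamma:=\gamma_1=\min_j\gamma_j>0$. The spin vector has components $\bs_\alpha(\Psi)=\Psi^{\mathsf H}\bS_\alpha\Psi$, where
\[
\bS_x=\frac1{\sqrt2}\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\quad
\bS_y=\frac{\im}{\sqrt2}\begin{bmatrix}0&-1&0\\1&0&-1\\0&1&0\end{bmatrix},\quad
\bS_z=\diag(1,0,-1).
\]
A ground state $\Phi$ minimizes the energy
\[
\cE(\Psi)=\la\cL\Psi,\Psi\ra+\frac{\beta_n}2\big\||\Psi|^2\big\|^2+\frac{\beta_s}2\|\bs(\Psi)\|^2
\quad\text{subject to}\quad\|\Psi\|^2=1,\ \ \|\psi_1\|^2-\|\psi_{-1}\|^2=M .
\]
Throughout, $|M|<1$, and the system is either ferromagnetic or antiferromagnetic:
\[
\text{(FM)}\quad\beta_s<0,\ \ \beta:=\beta_n+\beta_s\ge0;\qquad\qquad
\text{(AFM)}\quad\beta_s>0,\ \ \beta_n\ge0 .
\]
We call it \emph{strictly repulsive} if $\beta>0$ in case (FM), or $\beta_n>0$ in case (AFM).

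The collective excitations around $\Phi$ are the eigenpairs $\{\omega;u,v\}$ of the Bogoliubov-de Gennes (BdG) equations. Numerical methods for them have been developed for scalar, dipolar and two-component condensates \cite{GC,TXZZ,XZ}. For spin-1 condensates, Li, Li, Xie and Zhang \cite{LLXZ} combined Fourier collocation on a box with a structure-preserving eigensolver. Their main theorem \cite[Theorem 3.2]{LLXZ} states that, with $N$ points per direction,
\begin{equation}\label{old}
\|u-u_N\|+\|v-v_N\|\lesssim N^{-(m-s)},\qquad|\omega-\omega_N|\lesssim N^{-2(m-s)},\qquad s=\max\{1,d/2\},
\end{equation}
if $u,v\in H^m$ have compact support in the box. In case (AFM), the coercivity behind \eqref{old} rests on a conjecture \cite[Remark 2.2]{LLXZ}. The support hypothesis is an idealization: the eigenfunctions are analytic (Theorem \ref{thm:reg}), so none of them satisfies it.

The closest exponential estimates known to us are those of Canc\`es, Kemlin and Levitt \cite{CKL}, which build on \cite{CCM}. For plane-wave Galerkin approximations of periodic Schr\"odinger operators with analytic potentials, they obtain the rate $e^{-AN}$ for eigenfunctions and $e^{-2AN}$ for eigenvalues. They also treat periodic Gross-Pitaevskii ground states and observe numerically that the strip of analyticity is finite. They prove finiteness for a forced cubic equation.

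The BdG problem brings several further difficulties. It is not self-adjoint and it has Jordan blocks at zero. Collocation is not variational, so the frequency error need not be the square of the amplitude error. The periodic extension of the trap is only Lipschitz. Moreover, the coefficients contain the ground state, and an error in the ground state enters the frequencies at first order.

The results of this paper are the following.
\begin{enumerate}
\item The conjecture of \cite{LLXZ} is true for $M\ne0$ and false for $M=0$ (Theorem \ref{thm:null}).
\item For each fixed excitation, the amplitude and frequency errors relative to the problem on $\R^d$ are $O(\eps)$ and $O(\eps^2)$, where
\[
\eps=e^{-\pi a/h}+e^{-bL^2},\qquad0<a<a_*,\quad0<b<\gamma/2,
\]
and $a_*>0$ is the analyticity width of $\Phi$ (Theorem \ref{thm:main}). No relation between the small mesh size $h$ and the large box size $L$ is needed.
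\item The same bounds hold when $\Phi$ is replaced by the discrete minimizer on the same grid, whose own error is $O(\eps)$. The discrete spectrum is then real and the zero modes are preserved exactly (Theorems \ref{thm:gs} and \ref{thm:main}).
\item For strictly repulsive systems, $a_*$ is finite and the amplitude exponents are optimal (Theorem \ref{thm:amp}). So are the frequency exponents for the sampled ground state, under the restrictions on the grid offset and on $M$ stated in Theorem \ref{thm:freq}. For that scheme, with $d=1$ in case (FM) and a large box, we find the leading term of the error in the dipole frequency (Theorem \ref{thm:lead}).
\end{enumerate}

Several tools are borrowed. The weighted estimates are Agmon's \cite{Ag}, and the continuity argument in the weight is in the spirit of \cite{EHL}. That linear equations inherit the strip of their coefficients is shown for periodic problems in \cite{CKL}. Periodization followed by sampling is the standard way to compare discrete and continuous Fourier transforms \cite{EGK}, and the power $N^{2/3}$ is familiar from the trapezoidal rule \cite{TW}. The duality argument for the ground state follows \cite{CCM,CKL}. For Schur complements in Fourier discretizations, see \cite{DSS}.

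Section \ref{sec:bdg} treats the continuous problem. Section \ref{sec:num} describes the discretization and proves the error estimates, and Section \ref{sec:opt} discusses their optimality. We conclude in Section \ref{sec:con}. The appendix contains the one-dimensional asymptotics.

\section{The BdG equations and their properties}\label{sec:bdg}

\subsection{The Bogoliubov-de Gennes equations}

\begin{lem}[\textbf{Ground states} {\cite[Theorems 4.2 and 4.3]{BC}}; see also \cite{LC}]
In case (FM) there is a ground state $\Phi=\be_1\phi$, where $\be_1=\big(\frac{1+M}2,(\frac{1-M^2}2)^{1/2},\frac{1-M}2\big)^\top$ and $\phi$ is the positive minimizer of $\la\cL\phi,\phi\ra+\frac\beta2\|\phi^2\|^2$ with $\|\phi\|=1$. In case (AFM) there is a ground state $\Phi=(\phi_1,0,\phi_{-1})^\top$.
\end{lem}

We fix this $\Phi$. By taking moduli and using the strong maximum principle, we may assume $\phi_{\pm1}>0$. In both cases the Euler-Lagrange equations have the form
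\begin{equation}\label{EL}
D_i\phi_i=0,\qquad\|\phi_i\|^2=m_i,\qquad D_i:=\cL-\mu_i+\sum_kG_{ik}\phi_k^2 .
\end{equation}
In case (FM) the index takes one value and is dropped, with $G=\beta$, $m=1$ and $\Lambda:=\mu\mathbf I_3$. In case (AFM) we have $i=\pm1$, $m_{\pm1}=(1\pm M)/2$ and $G_{i,\pm i}=\beta_n\pm\beta_s$. There we set $\mu_0=(\mu_1+\mu_{-1})/2$, $D_0=(D_1+D_{-1})/2$ and $\Lambda=\diag(\mu_1,\mu_0,\mu_{-1})$.

The matrix $G$ is positive semidefinite, and it is definite exactly for strictly repulsive systems. Since $\phi_i>0$, each operator $D_i$ in \eqref{EL} is nonnegative with $\ns(D_i)=\spa\{\phi_i\}$.

With $U=(u;v)$ and $\sigma=\diag(\mathbf I_3,-\mathbf I_3)$, the BdG equations of \cite{LLXZ} read
\begin{equation}\label{BdG}
\cQ U=\omega\sigma U,\qquad\cQ=\begin{bmatrix}\cA&\cB\\\cB&\cA\end{bmatrix},
\end{equation}
where
\begin{align*}
\cA&=\cL-\Lambda+\beta_n(|\Phi|^2+\Phi\Phi^\top)+\beta_s\Big(\bS\cdot\bs(\Phi)+\sum_\alpha\bS_\alpha\Phi\Phi^\top\bS_\alpha\Big),\\
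\cB&=\beta_n\Phi\Phi^\top+\beta_s\sum_\alpha\bS_\alpha\Phi\Phi^\top\bS_\alpha^\top .
\end{align*}
Thus $\cQ=\cL-\diag(\Lambda,\Lambda)+P(\Phi)$, where $P$ is a real symmetric matrix whose entries are quadratic forms. We call $U$ \emph{normalized} if $\la\sigma U,U\ra=1$. If $\cH_\pm=\cA\pm\cB$, $u=f+g$ and $v=f-g$, then \eqref{BdG} becomes
\begin{equation}\label{fg}
\cH_-g=\omega f,\qquad\cH_+f=\omega g .
\end{equation}
The operator $\sigma\cQ$ is a bounded perturbation of $\sigma\cL$, so it has compact resolvent. Its spectrum is symmetric about zero. By \cite[Theorem 2.2]{LLXZ}, $\omega=\gamma$ is an eigenvalue, with the normalized dipole mode
\begin{equation}\label{dip}
\Ud=(2\gamma)^{-1/2}\big(\partial_1\Phi-\gamma x_1\Phi;\ \partial_1\Phi+\gamma x_1\Phi\big).
\end{equation}

\subsection{Analytical properties}

Write $\hat f(\xi)=\int f(x)e^{-\im x\cdot\xi}dx$ and $|\xi|_\infty=\max_j|\xi_j|$. The \emph{analyticity width} of the ground state is
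\[
a_*=\sup\{a\ge0:\ e^{a|\xi|_\infty}\hat\Phi\in L^2\}.
\]
Let $\cG$ be the space of Schwartz functions $f$ such that $e^{b|x|^2}f$ and $e^{a|\xi|_\infty}\hat f$ lie in $L^2$ for all $b<\gamma/2$ and $a<a_*$. A vector or matrix belongs to $\cG$ if its entries do.

On unit cubes, $\|\partial^\alpha f\|_{L^\infty}\le C\|f\|_{L^2}^{1-\tau}\|f\|_{H^k}^\tau$ for any $\tau\in(0,1)$ and large $k$. Hence every $f\in\cG$ satisfies
\begin{equation}\label{ptw}
|\partial^\alpha f(x)|\le Ce^{-b|x|^2},\qquad|\partial^\alpha\hat f(\xi)|\le Ce^{-a|\xi|_\infty}\qquad(b<\gamma/2,\ a<a_*).
\end{equation}
It follows that $\cG$ is closed under conjugation, products, differentiation and multiplication by polynomials. It contains the eigenfunctions of $\cL$, so it is a core for $\cL$. We call a matrix potential \emph{admissible} if it is a constant plus an element of $\cG$.

\begin{thm}[\textbf{Analyticity and decay}]\label{thm:reg}\leavevmode
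\begin{itemize}
\item[(i)] $a_*>0$ and $\Phi\in\cG$.
\item[(ii)] If $W$ is admissible, $f\in L^2$ and $(\cL+W)f=g\in\cG$, then $f\in\cG$. In particular, all generalized eigenfunctions of \eqref{BdG} lie in $\cG$.
\item[(iii)] If the system is strictly repulsive, then $a_*<\infty$.
\end{itemize}
\end{thm}

\begin{proof}
Since $H^1\subset L^6$, we have $\Phi\in D(\cL)$. For $k\ge1$ and $d\le3$, the space $D(\cL^k)=\{f\in H^{2k}:|x|^{2k}f\in L^2\}$ is an algebra. By induction on $k$, both $\Phi$ and the function $f$ in (ii) are Schwartz functions. We use Agmon's identity for a real Lipschitz weight $\vartheta$:
\[
\re\la-\partial_j^2f,e^{2\vartheta}f\ra=\|\partial_j(e^\vartheta f)\|^2-\|(\partial_j\vartheta)e^\vartheta f\|^2 .
\]

\emph{Decay in $x$.} Let $W$ be bounded and $\vartheta=\min(b|x|^2,n)$ with $0<b<\gamma/2$. Then
\[
\int(V-2b^2|x|^2-C)e^{2\vartheta}|f|^2\le\|e^\vartheta g\|^2,
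\]
with $C$ independent of $n$. As $V-2b^2|x|^2\to\infty$, letting $n\to\infty$ gives $e^{b|x|^2}f\in L^2$. This applies to $\Phi$ as well, so $\Phi\in\cG$.

\emph{Decay in $\xi$.} In Fourier variables $\cL$ is $\frac12|\xi|^2-\frac12\sum\gamma_j^2\partial_{\xi_j}^2$. Therefore, if $e^\vartheta$ is polynomially bounded,
\begin{equation}\label{agmon}
\big\||\xi|e^\vartheta\hat f\big\|^2\le2\|e^\vartheta\widehat{\cL f}\|\,\|e^\vartheta\hat f\|+C\|\nabla\vartheta\|_\infty^2\|e^\vartheta\hat f\|^2 .
\end{equation}
Take $\vartheta=a\min(|\xi|_\infty,n)$ with $0\le a<a_*$. This weight is subadditive, so Young's inequality and \eqref{ptw} give $\|e^\vartheta\widehat{Wf}\|\le C\|e^\vartheta\hat f\|$. Thus $\int(|\xi|^2-C)e^{2\vartheta}|\hat f|^2\le C$ uniformly in $n$, which proves (ii).

\emph{Positivity of $a_*$.} For $a\in[0,1]$, take $\vartheta=a\min(|\xi|_\infty,n)+\log(1+|\xi|^2)$ and $Y(a)=\|e^\vartheta\hat\Phi\|$. Since $(1+|\xi|^2)^{-1}\in L^2$, Young's inequality gives $\|e^\vartheta\widehat{f_1f_2}\|\le C\|e^\vartheta\hat f_1\|\|e^\vartheta\hat f_2\|$, uniformly in $a$ and $n$. Splitting at $|\xi|=\varrho$ and using \eqref{EL} and \eqref{agmon}, we find
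\[
Y(a)^2\le e^{2a\varrho}Y(0)^2+C\varrho^{-2}\big(Y(a)^2+Y(a)^4\big).
\]
Fix $\varrho$ so that the last term is at most $Y(0)^2$ whenever $Y(a)\le2Y(0)$. For $e^{2a\varrho}\le2$, the bound $Y(a)\le2Y(0)$ then improves itself to $Y(a)\le\sqrt3\,Y(0)$. By continuity in $a$, it holds for all such $a$. Letting $n\to\infty$ proves (i).

\emph{Finiteness of $a_*$.} Let $G$ be definite. We claim that if $\varphi=(\phi_i)$ is a holomorphic solution of the differential equations in \eqref{EL} on a ball $B(z_0,\varrho)\subset\C^d$ with $\varrho\le1$, then
\begin{equation}\label{KO}
|\varphi(z_0)|\le CA,\qquad A:=\varrho^{-1}+|z_0| .
\end{equation}
All principal minors of $G$ are nonzero. Hence the cubic map $w\mapsto(w_i\sum_kG_{ik}w_k^2)_i$ has no complex zero other than $0$, and its modulus is at least $c|w|^3$. Let $n_k$ be the maximum of $|\varphi|$ on $|z-z_0|\le(1-2^{-k})\varrho/2$. The equation and Cauchy's estimate give $n_k^3\le C_14^kA^2n_{k+1}$. If $n_0^2\ge2C_1A^2$, then $n_k\ge2^kn_0$ by induction. This is impossible because $(n_k)$ is bounded, so \eqref{KO} holds.

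If $a_*=\infty$, then $\varphi$ is entire, and \eqref{KO} with $\varrho=1$ shows that it is affine. This contradicts $0\ne\varphi\in L^2$.
\end{proof}

\begin{lem}[\textbf{Lower bounds on the tails}]\label{lem:low}\leavevmode
\begin{itemize}
\item[(i)] Let $u>0$ be a Schwartz function with $(\cL+C)u\ge0$ for some $C\geq 0$. For each $\lambda>1$ there is $c>0$ such that $u\ge c\exp(-\frac\lambda2\sum\gamma_jx_j^2)$. This applies to each $\phi_i$.
\item[(ii)] If $a>a_*$, then $e^{a|\xi|_\infty}\hat U_{\rm dip}\notin L^2$.
\end{itemize}
\end{lem}

\begin{proof}
The Gaussian $w$ in (i) satisfies $\cL w=((1-\lambda^2)V+\frac\lambda2\sum\gamma_j)w$. So $(\cL+C)w\le0$ outside a ball, and the maximum principle gives (i).

Suppose (ii) fails. By \eqref{dip} and the interpolation inequality above, $|\partial_{\xi_1}\hat\Phi|\le Ce^{-a'|\xi|_\infty}$ for some $a'>a_*$. Integrate in $\xi_1$ away from the origin. This gives $|\hat\Phi|\le C(1+|\xi|)e^{-a'|\xi|_\infty}$, contrary to the definition of $a_*$.
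\end{proof}

\subsection{Generalized nullspace}

Put $\Theta(\Psi)=\psi_0^2-2\psi_1\psi_{-1}$, so that $|\bs(\Psi)|^2=|\Psi|^4-|\Theta(\Psi)|^2$.

\begin{lem}[\textbf{Energy identity}]\label{lem:en}
If $\Psi$ has mass $1$ and magnetization $M$, then $\cE(\Psi)-\cE(\Phi)$ equals
\begin{equation}\label{en}
\begin{aligned}
&\sum_j\la D\psi_j,\psi_j\ra+\frac\beta2\big\||\Psi|^2-|\Phi|^2\big\|^2+\frac{|\beta_s|}2\|\Theta(\Psi)\|^2&&\text{in case (FM)},\\
&\sum_j\la D_j\psi_j,\psi_j\ra+\frac{\beta_n}2\big\||\Psi|^2-|\Phi|^2\big\|^2+\frac{\beta_s}2\|\bs(\Psi)-\bs(\Phi)\|^2&&\text{in case (AFM)}.
\end{aligned}
\end{equation}
In case (AFM), $\phi_1=\phi_{-1}$ and $D_1=D_{-1}$ if $M=0$, while $\phi_1$ and $\phi_{-1}$ are not proportional if $M\ne0$.
\end{lem}

\begin{proof}
Expand the squares, and note that the constraints fix $\la\Lambda\Psi,\Psi\ra$. Each expression then differs from $\cE(\Psi)$ by a constant, and it vanishes at $\Psi=\Phi$.

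If $M=0$, the choice $\Psi=(\phi_{-1},0,\phi_1)^\top$ gives $D_1\phi_{-1}=0$. Hence $\phi_1=\phi_{-1}$ and $\mu_1=\mu_{-1}$. If $M\ne0$ and $\phi_{-1}=c\phi_1$, then $c^2\ne1$. The equation $(D_1-D_{-1})\phi_1=0$ now says that $2\beta_s(1-c^2)\phi_1^2$ is constant, which is impossible.
\end{proof}

\begin{thm}[\textbf{Nullspace of $\cH_\pm$}]\label{thm:null}
The operators $\cH_\pm$ are nonnegative, and $\ns(\cH_+)\subset\ns(\cH_-)$. More precisely:
\begin{itemize}
\item[(i)] In case (FM), $\be_1$ extends to a real orthonormal basis $\be_1,\be_2,\be_3$ in which
\begin{equation}\label{FMdiag}
\cH_-=\diag(D,\,D,\,D+2|\beta_s|\phi^2),\qquad\cH_+=\diag(D+2\beta\phi^2,\,D,\,D+2|\beta_s|\phi^2).
\end{equation}
So $\ns(\cH_-)=\spa\{\be_1\phi,\be_2\phi\}$. The space $\ns(\cH_+)$ is $\spa\{\be_2\phi\}$ if $\beta>0$, and $\ns(\cH_-)$ if $\beta=0$.
\item[(ii)] In case (AFM) with $M\ne0$, $\cH_+$ is positive definite and
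\[
\ns(\cH_-)=\spa\{(\phi_1,0,0)^\top,(0,0,\phi_{-1})^\top\}.
\]
\item[(iii)] In case (AFM) with $M=0$, $\ns(\cH_-)=\C^3\phi_1$. The space $\ns(\cH_+)$ is $\{0\}$ if $\beta_n>0$, and $\spa\{\Phi\}$ if $\beta_n=0$.
\end{itemize}
\end{thm}

For $\beta>0$, part (i) is \cite[Theorem 2.4]{LLXZ}. Part (ii) is the conjecture of \cite[Remark 2.2]{LLXZ}, and part (iii) shows that it needs $M\ne0$.

\begin{proof}
Let $p_x=\bS_x\Phi$, $p_y=-\im\bS_y\Phi$ and $p_z=\bS_z\Phi$, which are real. With $\mathcal D=\cL-\Lambda+\beta_n|\Phi|^2+\beta_s\bS\cdot\bs(\Phi)$, we have
\[
\cH_-=\mathcal D+2\beta_sp_yp_y^\top,\qquad\cH_+=\mathcal D+2\beta_n\Phi\Phi^\top+2\beta_s(p_xp_x^\top+p_zp_z^\top).
\]
In case (FM), let $\be_j$ be the columns of the real orthogonal matrix $\exp(-\im\arccos(M)\bS_y)$. This spin rotation reduces the computation to $\Phi=(\phi,0,0)^\top$. There $\bS\cdot\bs=\phi^2\bS_z$, $p_x=p_y=(0,\phi/\sqrt2,0)^\top$ and $p_z=\Phi$, which gives \eqref{FMdiag}.

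In case (AFM), $\mathcal D=\diag(D_1,D_0,D_{-1})$ and
\begin{equation}\label{AFform}
\begin{aligned}
\la\cH_-g,g\ra&=\sum_j\la D_jg_j,g_j\ra+\beta_s\|(\phi_1-\phi_{-1})g_0\|^2,\\
\la\cH_+f,f\ra&=\sum_j\la D_jf_j,f_j\ra+\beta_s\|(\phi_1+\phi_{-1})f_0\|^2\\
&\quad+2\beta_n\|\phi_1f_1+\phi_{-1}f_{-1}\|^2+2\beta_s\|\phi_1f_1-\phi_{-1}f_{-1}\|^2 .
\end{aligned}
\end{equation}
Every term is nonnegative, because $D_0=(D_1+D_{-1})/2$. A null vector of $\cH_-$ has $g_{\pm1}\in\spa\{\phi_{\pm1}\}$ and $g_0\in\spa\{\phi_1\}\cap\spa\{\phi_{-1}\}$. A null vector of $\cH_+$ has $f_0=0$ and $f_{\pm1}=c_\pm\phi_{\pm1}$, with $c_+\phi_1^2=c_-\phi_{-1}^2$ and $\beta_n(c_+\phi_1^2+c_-\phi_{-1}^2)=0$. Parts (ii) and (iii) now follow from the last assertion of Lemma \ref{lem:en}.
\end{proof}

\begin{cor}[\textbf{Generalized eigenspaces}]\label{cor:X}
Every eigenvalue $\omega$ of \eqref{BdG} is real. Let $X$ be its generalized eigenspace and $J=(\sigma\cQ-\omega)|_X$. The form $\la\sigma\cdot,\cdot\ra$ is nondegenerate on $X$. If $\omega>0$, it is positive definite and $J=0$. If $\omega=0$, then $J^2=0$.
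\end{cor}

\begin{proof}
The operator $\cQ$ is unitarily equivalent to $\diag(\cH_+,\cH_-)\ge0$. For an eigenfunction $U$ with $\omega\ne0$, this gives $\omega\la\sigma U,U\ra=\la\cQ U,U\ra>0$, so $\omega$ is real. If $U=JY$, then $\la\sigma U,U\ra=\la(\cQ-\omega\sigma)Y,U\ra=0$, a contradiction. Hence $J=0$.

If $\omega=0$ and $J^3U=0$, then $\la\cQ JU,JU\ra=\la\sigma J^3U,U\ra=0$, so $J^2U=0$. Nondegeneracy holds because the Riesz projection $\Pi$ onto $X$ satisfies $\Pi^*\sigma=\sigma\Pi$.
\end{proof}

\section{Numerical method}\label{sec:num}

\subsection{Spatial discretization by the Fourier spectral method}

Let $N$ be even, $h=2L/N\le1\le L$, $K=\pi/h$ and $\Omega=[-L,L)^d$. For an offset $\theta\in[0,1)^d$, the nodes and wave vectors are
\[
\cT=h(\theta+\Z^d)\cap\Omega,\qquad\cT^*=\tfrac\pi L\Z^d\cap[-K,K)^d .
\]
The grid of \cite{LLXZ} has $\theta=0$. For grid functions put
\[
\tilde w(\xi)=h^d\sum_{x\in\cT}w(x)e^{-\im x\cdot\xi},\qquad
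\la w,y\ra_N=h^d\sum_{\cT}w\cdot\bar y=(2L)^{-d}\sum_{\cT^*}\tilde w\cdot\bar{\tilde y}.
\]
The norms $\|\cdot\|_{\ell^p}$ carry the weight $h^d$, and $\|\cdot\|_N=\|\cdot\|_{\ell^2}$. The interpolant $\cI w$ equals $(2L)^{-d}\sum_{\cT^*}\tilde w(\xi)e^{\im x\cdot\xi}$ on $\Omega$ and zero outside. Thus $\cI$ is an isometry into $L^2(\R^d)$. Errors are measured in the norm
\[
\|f\|_*=\|f\|_{L^2(\R^d)}+\|\nabla f\|_{L^2(\Omega)}.
\]

The real symmetric matrix $\Delta_N$ multiplies $\tilde w$ by $-|\xi|^2$, and potentials act by their nodal values. Set $\cL_N=-\frac12\Delta_N+V$ and $\|w\|_E^2=\la(\cL_N+1)w,w\ra_N$, with dual norm $\|\cdot\|_{E'}$. The discrete energy $\cE_N$ and the discrete constraints are obtained by using $\cL_N$ and $\la\cdot,\cdot\ra_N$. The discrete BdG problem is
\begin{equation}\label{BdGN}
\cQ_NU_N=\omega_N\sigma U_N,
\end{equation}
and $U_N$ is normalized if $\la\sigma U_N,U_N\ra_N=1$. We consider two schemes.
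\begin{itemize}
\item[(S)] \emph{Sampled ground state:} $\cQ_N=\cL_N-\diag(\Lambda,\Lambda)+P(\Phi)$. This is the scheme of \cite{LLXZ}.
\item[(G)] \emph{Same-grid ground state:} $\cQ_N=\cL_N-\diag(\Lambda_N,\Lambda_N)+P(\Phi_N)$, where $\Phi_N$ is the minimizer of $\cE_N$ in Theorem \ref{thm:gs} and $\Lambda_N$ contains its chemical potentials.
\end{itemize}

From now on, $0<a<a_*$, $0<b<\gamma/2$ and
\[
\eps=e^{-aK}+e^{-bL^2}.
\]
Constants in $\lesssim$ and $O(\cdot)$ may depend on $a$, $b$, the physical parameters, and the fixed functions or eigenvalue under discussion. They never depend on $h$, $L$ or $\theta$. A statement holds on \emph{fine grids} if it holds whenever $h$ and $1/L$ are both small enough.

\subsection{Consistency and stability analysis}

We transfer $f\in\cG$ to the grid by
\[
Rf=f^{\rm per}|_\cT,\qquad f^{\rm per}(x)=\sum_{k\in\Z^d}f(x+2Lk).
\]
A family $r$ of grid functions is called \emph{negligible} if
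\[
\|r\|_N\lesssim\eps\qquad\text{and}\qquad|\la r,Rg\ra_N|\lesssim\eps^2\quad\text{for each }g\in\cG .
\]
The second condition will take the place of Galerkin orthogonality.

\begin{lem}[\textbf{Consistency}]\label{lem:cons}
Let $f,g,p\in\cG$, and let $W$ be a polynomial plus an element of $\cG$.
\begin{itemize}
\item[(i)] $\|\cI Rf-f\|_*+\|Rf-f\|_{\ell^\infty}\lesssim\eps$ and $|\la Rf,Rg\ra_N-\la f,g\ra|\lesssim\eps^2$.
\item[(ii)] The following are negligible:
\[
Rf-f,\qquad WRf-R(Wf),\qquad Rf\,Rg\,Rp-R(fgp),\qquad\Delta_NRf-R\Delta f .
\]
\item[(iii)] If $r$ is negligible, so are $fr$ and $(Rf)r$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $a'\in(a,a_*)$ and $b'\in(b,\gamma/2)$.

\emph{Truncation.} For $x\in\Omega$ and $k\ne0$,
\[
|x+2Lk|\ge\max(L,|x|),\qquad|x|^2+|x+2Lk|^2\ge2L^2 .
\]
Put $B(x)=\sum_{k\ne0}e^{-b'|x+2Lk|^2}$. By \eqref{ptw}, $|Rg|\lesssim e^{-b'|x|^2}$ on $\cT$, and the first three functions in (ii) are $O(B)$ pointwise. The sum $h^d\sum_ye^{-(b'-b)|y|^2}$ over $y\in h(\theta+\Z^d)$ is uniformly bounded. Consequently
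\begin{equation}\label{B}
\|B\|_{\ell^1}+\|B\|_{\ell^\infty}\lesssim e^{-bL^2},\qquad h^d\sum_{x\in\cT}B(x)e^{-b'|x|^2}\lesssim e^{-2bL^2}.
\end{equation}
So these three functions are negligible.

\emph{Aliasing.} Let $[\eta]$ be the representative of $\eta$ modulo $2K\Z^d$ in $[-K,K)^d$, and put $\kappa(\eta)=\frac12(|\eta|^2-|[\eta]|^2)\ge0$. Write $r=-\frac12(\Delta_NRf-R\Delta f)$. For $\xi\in\cT^*$, Poisson's formula gives
\begin{equation}\label{alias}
\begin{aligned}
\widetilde{Rf}(\xi)&=\sum_{m\in\Z^d}e^{2\pi\im m\cdot\theta}\hat f(\xi+2Km),\\
\tilde r(\xi)&=-\sum_{m\ne0}e^{2\pi\im m\cdot\theta}\kappa(\xi+2Km)\hat f(\xi+2Km).
\end{aligned}
\end{equation}
For $m\ne0$ we have $|\xi+2Km|_\infty\ge K\ge|\xi|_\infty$ and $|\xi|_\infty+|\xi+2Km|_\infty\ge2K$. By \eqref{ptw},
\[
|\widetilde{Rg}(\xi)|\lesssim e^{-a'|\xi|_\infty},\qquad|\tilde r(\xi)|\lesssim\sum_{m\ne0}e^{-a'|\xi+2Km|_\infty}.
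\]
Summing as before, now over $\frac\pi L\Z^d$ with weight $(2L)^{-d}$, we obtain $\|r\|_N\lesssim e^{-aK}$ and $|\la r,Rg\ra_N|\lesssim e^{-2aK}$. This proves (ii).

\emph{Proof of (i).} The Fourier coefficients of $f^{\rm per}$ are $(2L)^{-d}\hat f(\eta)$. So \eqref{alias} gives $\|\cI Rf-f^{\rm per}\|_{H^1(\Omega)}\lesssim e^{-aK}$. Also, $\|f^{\rm per}-f\|_{H^1(\Omega)}$, $\|f\|_{L^2(\Omega^c)}$ and $\|Rf-f\|_{\ell^\infty}$ are $O(e^{-bL^2})$. Next, \eqref{B} yields
\[
\la Rf,Rg\ra_N=h^d\sum_{\cT}f\bar g+O(e^{-2bL^2})=h^d\sum_{h(\theta+\Z^d)}f\bar g+O(e^{-2bL^2}).
\]
By Poisson's formula for $f\bar g\in\cG$, the last sum is $\la f,g\ra+O(e^{-2aK})$.

\emph{Proof of (iii).} We have $\la fr,Rg\ra_N=\la r,R(\bar fg)\ra_N+O(\eps^2)$ and $\|(Rf-f)r\|_N\lesssim\eps^2$.
\end{proof}

In particular, $\|Rf\|_E\lesssim1$. Since $d\le3$, the Hausdorff-Young and H\"older inequalities give a uniform Sobolev inequality:
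\begin{equation}\label{sob}
\|w\|_{\ell^4}\lesssim\Big((2L)^{-d}\sum_{\cT^*}(1+|\xi|^2)^{-2}\Big)^{1/4}\|w\|_E\lesssim\|w\|_E .
\end{equation}
Consider a sequence of grids with $h\to0$ and $L\to\infty$, and an admissible $W$. We write $W_N\to W$ if $W_N-W$ is the sum of a constant tending to zero and a grid function tending to zero in $\|\cdot\|_N$.

\begin{thm}[\textbf{Stability}]\label{thm:stab}
Along such a sequence, let $W_N\to W$.
\begin{itemize}
\item[(i)] If $\|w_N\|_E$ is bounded, then $\cI w_N$ has a subsequence converging in $L^2(\R^d)$.
\item[(ii)] If $\|w_N\|_E=1$ and $\|(\cL_N+W_N)w_N\|_{E'}\to0$, every such limit is a nonzero element of $\ns(\cL+W)$.
\item[(iii)] Let $W_N,W$ be Hermitian, $\cL+W\ge0$ and $n=\dim\ns(\cL+W)$. If $c>0$ is below the first positive eigenvalue of $\cL+W$, then $\cL_N+W_N$ eventually has at most $n$ eigenvalues in $(-\infty,c]$.
\end{itemize}
\end{thm}

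\begin{proof}
(i) Since $\|\nabla\cI w\|_{L^2(\Omega)}^2\le2\|w\|_E^2$, Rellich's theorem gives local compactness. To control the tails, let $w^\flat$ equal $w(x)$ on the cell $x-h\theta+[0,h)^d$, and zero outside $\Omega$. These cells tile $\Omega$. Translation by $s$ multiplies $\tilde w$ by $e^{\im s\cdot\xi}$, so
\[
\|\cI w-w^\flat\|^2=h^{-d}\int_{[0,h)^d-h\theta}\|(\cI w)(\cdot+s)-w\|_N^2\,ds\lesssim h^2\|w\|_E^2 .
\]
Moreover $\int|x|^2|w^\flat|^2\lesssim\|w\|_E^2$. Hence no mass escapes to infinity.

(ii) By \eqref{sob}, $|\la(W_N-W)w,y\ra_N|\le o(1)\|w\|_E\|y\|_E$. This gives, eventually, the G\aa rding inequality
\begin{equation}\label{gard}
\re\la(\cL_N+W_N)w,w\ra_N\ge\tfrac12\|w\|_E^2-C\|w\|_N^2 .
\end{equation}
If $\|w_N\|_E$ is bounded and $\cI w_N\to w$, then Lemma \ref{lem:cons} also gives
\begin{equation}\label{lim}
\la(\cL_N+W_N)w_N,Ry\ra_N\to\la w,(\cL+W^{\mathsf H})y\ra\qquad(y\in\cG).
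\end{equation}
In the situation of (ii), \eqref{gard} shows that $w\ne0$. Since $\cG$ is a core, \eqref{lim} shows that $(\cL+W)w=0$.

(iii) Suppose that along a subsequence there are $n+1$ orthonormal eigenvectors with eigenvalues at most $c$. By \eqref{gard}, their eigenvalues and their $E$-norms are bounded. By (i) and \eqref{lim}, $\cL+W$ then has $n+1$ orthonormal eigenfunctions with eigenvalues at most $c$, a contradiction.
\end{proof}

\subsection{The discrete ground state}

The matrix $\Delta_N$ satisfies no maximum principle, so the usual positivity arguments are not available. We first construct a critical point and then show that it is the minimizer.

\begin{thm}[\textbf{Discrete ground state}]\label{thm:gs}
On fine grids the discrete version of \eqref{EL} has a real solution $(\phi_{i,N},\mu_{i,N})$ with the following properties. Here $\Phi_N$, $\Lambda_N$ and $\cH_{\pm,N}$ are formed from it as in Section \ref{sec:bdg}.
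\begin{itemize}
\item[(i)] $\|\Phi_N-R\Phi\|_E\lesssim\eps$, $|\Lambda_N-\Lambda|\lesssim\eps^2$, and $\Phi_N-R\Phi$ is negligible.
\item[(ii)] $\Phi_N$ minimizes $\cE_N$ among all complex three-component grid functions with mass $1$ and magnetization $M$. The minimizer is unique up to a constant phase and a spin rotation.
\item[(iii)] There is $c>0$, independent of the grid, such that every nonzero eigenvalue of scheme (G) is real and has modulus at least $c$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: the linearization.} Write the constraints as $\frac12(m_i-\|\phi_i\|^2)=0$. The linearization of \eqref{EL} is
\[
\cJ(z,\nu)=\big(\mathcal Kz-(\nu_i\phi_i)_i,\ -(\la z_i,\phi_i\ra)_i\big),\qquad
\mathcal K=\diag(D_i)+2(\phi_iG_{ik}\phi_k)_{ik}\ge\diag(D_i).
\]
It is self-adjoint with compact resolvent. If $\cJ(z,\nu)=0$, then $z_i\perp\phi_i$ and $\la\mathcal Kz,z\ra=0$, whence $z=0$ and $\nu=0$. So $\cJ$ is invertible.

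Let $\cJ_N$ be the symmetric linearization of the discrete equations at $(R\phi_i,\mu_i)$. Its inverse exists and is uniformly bounded on fine grids, from $E'$ to $E$, with the Euclidean norm on the scalar entries. Otherwise there is a sequence with $\|z_N\|_E+|\nu_N|=1$ and $\cJ_N(z_N,\nu_N)\to0$. By Theorem \ref{thm:stab}(i) and \eqref{lim}, a subsequence converges to an element of $\ns(\cJ)=\{0\}$. Then \eqref{gard} forces $\|z_N\|_E\to0$, a contradiction.

\emph{Step 2: existence.} Put $\phi_{i,N}=R\phi_i+e_i$ and $\mu_{i,N}=\mu_i+\lambda_i$. The equations become
\[
\cJ_N(e,\lambda)=-(r,\tau)-\mathcal N(e,\lambda).
\]
By Lemma \ref{lem:cons}, $r$ is negligible and $|\tau|\lesssim\eps^2$. The map $\mathcal N$ consists of quadratic and cubic terms, which are uniformly bounded multilinear maps from $E$ to $E'$ by \eqref{sob}. The contraction principle gives a solution with $\|e\|_E+|\lambda|\lesssim\eps$. It is unique in a ball of fixed radius, so it does not depend on $a$ or $b$.

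\emph{Step 3: duality.} Given real $g\in\cG$ and a real vector $t$, let $(z,\nu)=\cJ^{-1}(g,t)$. Theorem \ref{thm:reg}(ii) gives $z\in\cG$, so $\cJ_N(Rz,\nu)=(Rg,t)+O(\eps)$. By symmetry,
\[
\la e,Rg\ra_N+\lambda\cdot t=\la\cJ_N(e,\lambda),(Rz,\nu)\ra+O(\eps^2)=-\la r,Rz\ra_N+O(\eps^2)=O(\eps^2).
\]
This proves (i).

\emph{Step 4: minimality.} By (i), Lemma \ref{lem:cons} and \eqref{sob}, $\|\Phi_N-\Phi\|_{\ell^4}\lesssim\eps$. So all potentials quadratic in $\Phi_N$ converge in the sense of Theorem \ref{thm:stab}. The matrix $D_{i,N}$ annihilates $\phi_{i,N}$ and has at most one eigenvalue below some $c>0$. Hence $D_{i,N}\ge0$ and $\ns(D_{i,N})=\spa\{\phi_{i,N}\}$.

The identity \eqref{en} uses only pointwise algebra and the equations \eqref{EL}, so it holds on the grid. Therefore $\Phi_N$ is a minimizer, and at any other minimizer $\Psi$ all terms of \eqref{en} vanish. There are three cases.
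\begin{itemize}
\item In case (FM), $\Psi=\zeta\phi_N$ with a constant unit vector $\zeta$ such that $|\bs(\zeta)|=1$.
\item In case (AFM) with $M=0$, uniqueness in Step 2 gives $\phi_{1,N}=\phi_{-1,N}$ and $\mu_{1,N}=\mu_{-1,N}$. So $\Psi=\sqrt2\,\zeta\phi_{1,N}$ with $|\zeta|=1$ and $\bs(\zeta)=0$.
\item In case (AFM) with $M\ne0$, the functions $\phi_{\pm1,N}$ are not proportional, by (i) and Lemma \ref{lem:en}. So $\psi_0=0$, and $\psi_{\pm1}=c_\pm\phi_{\pm1,N}$ with $|c_\pm|=1$.
\end{itemize}
In each case these states lie in one orbit of phases and spin rotations \cite{Ho}. This proves (ii).

\emph{Step 5: the gap at zero.} Formulas \eqref{FMdiag} and \eqref{AFform} also hold on the grid. So each null vector in Theorem \ref{thm:null} has an exact discrete counterpart. By Theorem \ref{thm:stab}(iii), these span $\ns(\cH_{\pm,N})$, and all other eigenvalues of $\cH_{\pm,N}$ exceed some $c>0$.

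Let $(f,g)\neq0$ solve the discrete form of \eqref{fg} with eigenvalue $z\ne0$. Then $f\ne0$, and $f$ is orthogonal to $\ns(\cH_{-,N})\supset\ns(\cH_{+,N})$. With the inverse taken on $\ns(\cH_{-,N})^\perp$,
\[
c\|f\|_N^2\le\la\cH_{+,N}f,f\ra_N=z^2\la\cH_{-,N}^{-1}f,f\ra_N,\qquad0<\la\cH_{-,N}^{-1}f,f\ra_N\le c^{-1}\|f\|_N^2 .
\]
Thus $z^2$ is real and at least $c^2$.
\end{proof}

\subsection{Convergence analysis}

We can now state the main theorem. Negative frequencies are covered by symmetry.

\begin{thm}[\textbf{Error estimates}]\label{thm:main}
Assume (FM) or (AFM), let $0<a<a_*$ and $0<b<\gamma/2$, and use scheme (S) or (G). Let $\omega\ge0$ be an eigenvalue of \eqref{BdG} with algebraic multiplicity $k$. There is $\delta>0$ such that, on fine grids, \eqref{BdGN} has exactly $k$ eigenvalues $\omega_{N,1},\dots,\omega_{N,k}$ in the disc $|z-\omega|<\delta$, counted with algebraic multiplicity.
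\begin{itemize}
\item[(i)] If $\omega>0$, they are real and semisimple, and
\begin{equation}\label{mainw}
|\omega-\omega_{N,j}|\lesssim e^{-2\pi a/h}+e^{-2bL^2}.
\end{equation}
Their eigenvectors can be normalized. For each normalized eigenvector $U_N$ there is a normalized eigenfunction $U$ for $\omega$ with
\begin{equation}\label{mainU}
\|U-\cI U_N\|_*\lesssim e^{-\pi a/h}+e^{-bL^2}.
\end{equation}
\item[(ii)] If $\omega=0$, then $|\omega_{N,j}|\lesssim e^{-\pi a/h}+e^{-bL^2}$ for (S), and $\omega_{N,j}=0$ for (G).
\item[(iii)] A compact subset of $\C$ containing no eigenvalue of \eqref{BdG} contains no eigenvalue of \eqref{BdGN} on fine grids.
\end{itemize}
\end{thm}

One more lemma is needed before the proof.

\begin{lem}[\textbf{Residual}]\label{lem:res}
For both schemes and each $U\in\cG$, the residual $\cQ_NRU-R\cQ U$ is negligible.
\end{lem}

\begin{proof}
For (S) this is Lemma \ref{lem:cons}(ii). For (G), let $e=\Phi_N-\Phi$ on $\cT$. It is negligible, and $\|e\|_{\ell^4}\lesssim\eps$. The additional residual is
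\[
\big(P'(\Phi)e+P(e)+\diag(\Lambda-\Lambda_N,\Lambda-\Lambda_N)\big)RU .
\]
The first term is negligible by Lemma \ref{lem:cons}(iii). The other two have norm $O(\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (iii) follows from Theorem \ref{thm:stab}(ii), applied to $\cQ_N-z_N\sigma$ along a convergent sequence of discrete eigenvalues $z_N$.

\emph{Step 1: splitting.} Let $X$ and $J$ be as in Corollary \ref{cor:X}. Choose a basis $U_1,\dots,U_k$ of $X$, orthonormal for $\la\sigma\cdot,\cdot\ra$ if $\omega>0$, and identify $J$ with its matrix. Put
\[
r_j=\cQ_NRU_j-R\cQ U_j,\quad\Gamma_{ij}=\la\sigma RU_j,RU_i\ra_N,\quad T_{ij}=\la r_j,RU_i\ra_N,\quad\rho^2=\sum_j\|r_j\|_{E'}^2 .
\]
By Lemma \ref{lem:res}, $|T|+\rho^2\lesssim\eps^2$. The matrix $\Gamma$ is within $O(\eps^2)$ of a fixed invertible matrix, which is the identity if $\omega>0$. Hence the grid space splits as $RX\oplus F_N$, where
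\[
F_N=\{w:\ \la\sigma w,RU_j\ra_N=0\text{ for all }j\}.
\]
The associated projections are uniformly bounded in $\|\cdot\|_E$. Let $q_z(w,y)=\la(\cQ_N-z\sigma)w,y\ra_N$. Since $R\cQ U_j\in\sigma RX$, we have for $w\in F_N$
\begin{equation}\label{blocks}
\begin{gathered}
q_z(RU_j,w)=\la r_j,w\ra_N,\qquad q_z(w,RU_j)=\la w,r_j\ra_N,\\
q_z(RU_j,RU_i)=\big(\Gamma(J+\omega-z)+T\big)_{ij}.
\end{gathered}
\end{equation}

\emph{Step 2: stability on $F_N$.} There are $c,\delta>0$ such that, on fine grids,
\begin{equation}\label{infsup}
\sup_{0\ne y\in F_N}\frac{|q_z(w,y)|}{\|y\|_E}\ge c\|w\|_E\qquad(w\in F_N,\ |z-\omega|\le2\delta).
\end{equation}
It suffices to prove this at $z=\omega$, because $|q_z(w,y)-q_\omega(w,y)|\le|z-\omega|\|w\|_E\|y\|_E$. If it fails, there are $w_N\in F_N$ with $\|w_N\|_E=1$ for which the supremum tends to zero. By \eqref{blocks}, $\|(\cQ_N-\omega\sigma)w_N\|_{E'}\to0$. Theorem \ref{thm:stab} yields a nonzero limit $w\in X$, and $\la\sigma w,U_j\ra=0$ for all $j$. This contradicts Corollary \ref{cor:X}.

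\emph{Step 3: eigenvalues.} Eliminate the $F_N$ block. By \eqref{blocks} and \eqref{infsup}, for $|z-\omega|<2\delta$ the function $\det(\cQ_N-z\sigma)$ is a nonvanishing holomorphic multiple of $\det S(z)$, where $S$ is holomorphic and
\begin{equation}\label{schur}
S(z)=\Gamma(J+\omega-z)+T+O(\rho^2).
\end{equation}
We have $|(J+\omega-z)^{-1}|\lesssim|z-\omega|^{-p}$, with $p=1$ if $\omega>0$ and $p=2$ if $\omega=0$. So every matrix on the segment from $\Gamma(J+\omega-z)$ to $S(z)$ is invertible when $|z-\omega|^p\ge C\eps^2$. By the argument principle, $\det S$ has exactly $k$ zeros, and they satisfy $|z-\omega|^p\le C\eps^2$. This proves the count and \eqref{mainw}. Together with Theorem \ref{thm:gs}(iii), it also proves (ii).

\emph{Step 4: eigenvectors.} Let $\omega>0$, and write a discrete eigenvector as $U_N=RU+w$ with $U\in X$ and $w\in F_N$. Testing against $F_N$ and using \eqref{infsup} gives $\|w\|_E\lesssim\eps\|U\|$. Hence $U\ne0$ and
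\[
\la\sigma U_N,U_N\ra_N=\la\sigma RU,RU\ra_N+\la\sigma w,w\ra_N=(1+O(\eps^2))\la\sigma U,U\ra>0 .
\]
As $\cQ_N$ is Hermitian, the eigenvalue is real and semisimple, by the argument of Corollary \ref{cor:X}. If $U_N$ is normalized, a factor $1+O(\eps^2)$ normalizes $U$. Now \eqref{mainU} follows from Lemma \ref{lem:cons}(i) and $\|\cI w\|_*\lesssim\|w\|_E$.
\end{proof}

\begin{cor}[\textbf{First-order formula}]
If $\omega>0$, then on fine grids and in the notation of this proof,
\begin{equation}\label{trace}
\Big|\sum_{j=1}^k(\omega_{N,j}-\omega)-\tr T\Big|\le C_0\rho^2+C\eps^4,
\end{equation}
where $C_0$ does not depend on $a$ or $b$.
\end{cor}

\begin{proof}
The sum equals $\frac1{2\pi\im}\oint_{|z-\omega|=\delta}(z-\omega)\tr(S^{-1}S')\,dz$. By \eqref{schur} and Cauchy's estimate, replacing $S$ with $(\omega-z)\Gamma+T$ changes this by at most $C_0\rho^2$, where $C_0$ depends only on $k$ and the constants in \eqref{infsup}. After the replacement, the value is $\tr(\Gamma^{-1}T)=\tr T+O(\eps^4)$.
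\end{proof}

\section{Optimality results}\label{sec:opt}

In this section the system is strictly repulsive, so $0<a_*<\infty$.

\subsection{Bogoliubov amplitudes}

For given $N$, the two limiting exponents in Theorem \ref{thm:main} balance at
\[
L_*=\Big(\frac{\pi a_*N}\gamma\Big)^{1/3},\qquad K_*=\frac{\pi N}{2L_*},\qquad
a_*K_*=\frac\gamma2L_*^2=c_*N^{2/3},\qquad c_*=\tfrac12(\pi^2a_*^2\gamma)^{1/3}.
\]
With $L=L_*$, both schemes therefore have amplitude error $O(e^{-cN^{2/3}})$ and frequency error $O(e^{-2cN^{2/3}})$ for every $c<c_*$.

Let $e(N,L)$ be the $L^2$ distance from $\Ud$ to the range of $\cI$. Any bound of the form \eqref{mainU} for $\omega=\gamma$ also bounds $e(N,L)$. Indeed, applied to a $\sigma$-orthonormal basis of discrete eigenvectors, it produces an almost $\sigma$-orthonormal basis of $X$, in which $\Ud$ has bounded coefficients.

\begin{thm}[\textbf{Optimal amplitude rate}]\label{thm:amp}
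Let the system be strictly repulsive and let $a',b'>0$. The bound $e(N,L)\lesssim e^{-a'K}+e^{-b'L^2}$ on fine grids is false if $a'>a_*$ or $b'>\gamma/2$. Moreover,
\[
\limsup_{N\to\infty}N^{-2/3}\log\inf_{1\le L\le N/2}e(N,L)=-c_* .
\]
\end{thm}

\begin{proof}
Write $U=\Ud$. By \eqref{dip} and Lemma \ref{lem:low}(i),
\begin{equation}\label{tail}
e(N,L)\ge\|U\|_{L^2(\Omega^c)}\gtrsim e^{-b''L^2}\qquad\text{for every }b''>\gamma/2 .
\end{equation}
This excludes $b'>\gamma/2$. We claim next that for each $b<\gamma/2$ there is $s>0$ such that
\begin{equation}\label{inverse}
|\hat U(\xi)|\lesssim N^d\Big(e(N,L)+e^{-bL^2}+e^{-(|\xi|_\infty-K)^2/(4s)}\Big)\qquad(|\xi|_\infty\ge K).
\end{equation}
Let $g=(s/\pi)^{d/2}e^{-s|x|^2}$ and $\chi=\mathbf 1_\Omega*g$. The $2L\Z^d$-translates of $\chi$ form a partition of unity. For large $s$, \eqref{ptw} gives
\[
\|(1-\chi)U\|_{L^1}=\int_{\Omega^c}g*|U|\lesssim e^{-bL^2}.
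\]
Let $p$ be the trigonometric polynomial attaining $e(N,L)$, extended periodically. The partition of unity gives
\[
\|\chi p-U\|_{L^1}\le\|p-U^{\rm per}\|_{L^1(\Omega)}+2\|(1-\chi)U\|_{L^1}\lesssim L^{d/2}e(N,L)+e^{-bL^2}.
\]
The moduli of the coefficients of $p$ sum to $O((N/L)^{d/2})$, and $|\hat\chi(\xi)|\le(2L)^de^{-|\xi|^2/(4s)}$. Since $2L\le N$, it follows that $|\widehat{\chi p}(\xi)|\lesssim N^de^{-(|\xi|_\infty-K)^2/(4s)}$. This proves \eqref{inverse}.

Suppose the bound holds with $a'>a_*$. Take $L=K=(\pi N/2)^{1/2}$, and $\tau>0$ with $a'/(1+\tau)>a_*$. Then \eqref{inverse} gives $|\hat U(\xi)|\lesssim N^de^{-a'K}$ for $|\xi|_\infty\ge(1+\tau)K$. Given $\xi$, choose the largest even $N$ satisfying this condition. The resulting decay contradicts Lemma \ref{lem:low}(ii).

The choice $L=L_*$ shows that the upper limit is at most $-c_*$. If it were smaller, there would be $\lambda>1$ and $L_N$ with $e(N,L_N)\le\exp(-\lambda^2c_*N^{2/3})$ for all large even $N$. By \eqref{tail}, $L_N\ge(\lambda-o(1))L_*$, and hence $K\le(\lambda^{-1}+o(1))K_*$. Now \eqref{inverse}, with $b$ close to $\gamma/2$, yields $|\hat U(\xi)|\lesssim e^{-\lambda a_*K_*}$ for $|\xi|_\infty\ge K_*$. Choosing the largest such $N$ gives $|\hat U(\xi)|\lesssim e^{-\lambda a_*|\xi|_\infty}$, which again contradicts Lemma \ref{lem:low}(ii).
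\end{proof}

\subsection{Excitation frequencies}

A lower bound for the amplitudes gives none for the frequencies, because the collocation error has no fixed sign. We isolate parts of it that do have a sign.

\begin{thm}[\textbf{Optimal frequency exponents}]\label{thm:freq}
Let the system be strictly repulsive and use scheme (S). Consider \eqref{mainw} with positive exponents $a',b'$ in place of $a,b$.
\begin{itemize}
\item[(i)] If $a'>a_*$, it cannot hold uniformly in $\theta$ for $\omega=\gamma$.
\item[(ii)] Assume $M\ne0$ in case (AFM). There is a frequency $\omega>0$ for which it fails, for each fixed $\theta$, whenever $b'>\gamma/2$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Suppose it holds, and let $Z=\sum_j|\hat U_j|^2$. Fix a small $h$, integrate \eqref{trace} over $\theta\in[0,1)^d$, and let $N\to\infty$. By \eqref{B}, $r_j$ differs from $-\frac12(\Delta_NR-R\Delta)U_j$ by $O(e^{-bL^2})$, so only the terms in \eqref{alias} remain. The characters $e^{2\pi\im m\cdot\theta}$ are orthonormal. Also, $\cL_N+1\ge1-\frac12\Delta_N$ bounds the dual norm by a Fourier multiplier. The Riemann sums converge, and we obtain
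\[
\int\kappa Z\,d\eta\le C_0\int\frac{\kappa^2}{1+|[\eta]|^2/2}\,Z\,d\eta+C\big(e^{-2a'K}+e^{-4aK}\big).
\]

Let $|\eta|_\infty\le(1+\tau)K$ with $\tau\le\frac12$. In each coordinate, either $|\eta_j|=|[\eta]_j|$, or these numbers are $K+s$ and $K-s$ with $0\le s\le\tau K$. Hence $\kappa\le8\tau|[\eta]|^2$. If $32C_0\tau\le1$, this region of the right-hand integral is absorbed by the left side. By \eqref{ptw}, the remaining region contributes $O(e^{-2a(1+\tau)K})$.

Choose $a<a_*$ with $(1+\tau)a>a_*$. Since $\kappa\ge1$ for $|\eta|_\infty\ge K+1$, we find
\[
\int_{|\eta|_\infty\ge K+1}Z\,d\eta\lesssim e^{-2a''K}
\]
for some $a''>a_*$ and all large $K$. As $\Ud\in X$, this contradicts Lemma \ref{lem:low}(ii).

(ii) Restrict $u$ and $v$ to the spin direction $\be_3$ in case (FM), and to $(0,1,0)^\top$ in case (AFM). This subspace is invariant for $\cQ$ and $\cQ_N$. On it, $\cA$ is a scalar Schr\"odinger operator, $\cB$ equals $0$ or $2\beta_s\phi_1\phi_{-1}\ge0$, and $\cQ$ is positive definite by Theorem \ref{thm:null}.

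The least positive frequency in this subspace is
\[
\omega=\min\{\la\cQ U,U\ra:\ \la\sigma U,U\ra=1\}.
\]
Replacing a minimizer by $(|u|;-|v|)$, we may assume $u\ge0\ge v$. Then $(\cA-\omega)u=-\cB v\ge0$. So $u>0$, and Lemma \ref{lem:low}(i) applies to $u$.

Let $\omega_N$ be the corresponding discrete minimum, and $r=\cQ_NRU-R\cQ U$. By Theorem \ref{thm:stab}(iii), $\omega_N$ is attained and
\[
0<c\le\omega_N\le\omega+\la r,RU\ra_N/\la\sigma RU,RU\ra_N .
\]
By Theorem \ref{thm:stab}(ii) on the subspace, $\omega_N\to\omega$.

We estimate $\la r,RU\ra_N$. The Laplacian contributes $O(e^{-2aK})$. The potential $P(\Phi)$ contributes $O(e^{-3bL^2})$, by \eqref{ptw} and the inequality $3|x|^2+|x+2Lk|^2\ge3L^2$ for $k\ne0$. The trap contributes
\[
h^d\sum_{x\in\cT}\sum_{k,k'\in\Z^d}\big(V(x)-V(x+2Lk)\big)\,U(x+2Lk)\cdot U(x+2Lk').
\]
Every term of this sum is nonpositive. Keep those with $k=k'=(1,0,\dots,0)$ and $x+2Lk\in[L+1,L+2)\times[0,1)^{d-1}$. This bounds the sum above by $-ce^{-2b''L^2}$, for any $b''>\gamma/2$.

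Choose $b''<b'$ and $b<\gamma/2$ with $2b''<3b$. For large $L$ and $K\ge L^3$ we obtain $\omega-\omega_N\gtrsim e^{-2b''L^2}$, which proves (ii).
\end{proof}

In one dimension and case (FM), the average over $\theta$ can be avoided. The leading error on the grid of \cite{LLXZ} is determined by the complex singularities of the ground state. The proof is in the appendix.

\begin{thm}[\textbf{Leading error term}]\label{thm:lead}
Let $d=1$ and assume (FM) with $\beta>0$. The continuation of $\phi$ has finitely many singular points $t_1-\im a_*,\dots,t_n-\im a_*$ on the line $\Imag z=-a_*$, and $n\ge1$. For $\theta=0$, $L\ge K$ and $h\to0$, scheme (S) has an eigenvalue
\[
\omega_N=\gamma-\frac{2\pi}{\beta\gamma}\,K^5e^{-2a_*K}\Big(\sum_{j=1}^n\cos(2Kt_j)+o(1)\Big).
\]
\end{thm}

By Dirichlet's approximation theorem, the cosine sum has upper limit $n$. So in this case \eqref{mainw} fails even at the endpoint $a=a_*$.

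\section{Conclusion}\label{sec:con}

For harmonically trapped spin-1 condensates satisfying (FM) or (AFM), we determined the nullspace of the BdG operator and proved exponential error estimates for Fourier collocation relative to the whole-space problem. The frequencies converge at twice the exponential rate of the amplitudes, even when the ground state is computed on the same grid. For strictly repulsive systems, the box size $L=(\pi a_*N/\gamma)^{1/3}$ attains the optimal amplitude rate.

The lower bounds for frequencies concern scheme (S) only, and we do not claim them for (G). All constants depend on the mode and on the interaction strengths, and the discrete problems are assumed to be solved exactly.

\appendix
\section{Supplement to the optimality analysis}

Let $d=1$ and assume (FM) with $\beta>0$. The next lemma combines a rescaling argument of Zalcman type \cite{Za} with the Hankel contours of singularity analysis \cite{FO}.

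\begin{lem}\label{lem:sing}
The singular points of $\phi$ on $\Imag z=-a_*$ form a finite nonempty set $\{t_j-\im a_*\}_{j=1}^n$. There are signs $s_j=\pm1$ such that, as $\xi\to+\infty$,
\[
\hat\phi(\xi)=-\frac{2\pi\im}{\sqrt\beta}\,e^{-a_*\xi}\Big(\sum_js_je^{-\im t_j\xi}+o(1)\Big),\qquad\widehat{x\phi}(\xi)=O(e^{-a_*\xi}).
\]
\end{lem}

\begin{proof}
The function $y=\sqrt\beta\,\phi$ is holomorphic for $|\Imag z|<a_*$ and solves
\[
y''=(\gamma^2z^2-2\mu)y+2y^3 .
\]
At a real point $x$, its Cauchy data are $O(e^{-bx^2})$. For large $|x|$, apply Gronwall's inequality to $|x||y|+|y'|$ along vertical segments, as long as $|y|\le1$. This continues $y$ to $|\Imag z|\le a_*+1$, with $|y|\le Ce^{-bx^2+C|x|}$. So the singular points on the line form a compact set. The set is nonempty, since otherwise a contour shift would contradict the definition of $a_*$.

Let $z_0$ be a singular point on the line, and put $y_\tau(\zeta)=\tau y(z_0+\tau\zeta)$. By \eqref{KO}, these functions are locally bounded in $\Imag\zeta>0$ as $\tau\downarrow0$. Every subsequential limit $Y$ is holomorphic there and solves $Y''=2Y^3$. Hence $Y'^2=Y^4+c$. If $c\ne0$, then $Y$ is a nonconstant elliptic function, which has poles in every half-plane. So $c=0$, and $Y$ is either $0$ or $\pm1/(\zeta-\zeta_0)$ with $\Imag\zeta_0\le0$.

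Unless $Y=\pm1/\zeta$, it is holomorphic near the segment $[0,\im]$. Continuous dependence on $\tau$ and on the Cauchy data at $\zeta=\im$ would then continue $y$ across $z_0$. Therefore $y_\tau\to s/\zeta$, and the sign $s$ is fixed because $y_\tau(\im)$ is continuous in $\tau$.

Now apply continuous dependence along the unit circle, from $\im$ to slightly beyond $-\im$ in both directions. This continues $y$ to a small disc about $z_0$ slit vertically downwards, including both sides of the slit. Moreover, $(z-z_0)y(z)\to s$ uniformly as $z\to z_0$. In particular the singular points are isolated, hence finite in number.

Move the Fourier integral to a line slightly below $\Imag z=-a_*$. The contour passes along both sides of each slit, and around its tip $z_j=t_j-\im a_*$ on a circle of radius $1/\xi$. The horizontal parts contribute $o(e^{-a_*\xi})$. The term $s_j/(z-z_j)$ contributes $-2\pi\im s_je^{-\im z_j\xi}+o(e^{-a_*\xi})$. The remainder is $o(|z-z_j|^{-1})$, and it contributes $o(e^{-a_*\xi})$ by the substitution $z=z_j+w/\xi$ and dominated convergence. The same contour gives the bound for $x\phi$.
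\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lead}]
Restrict both problems to odd functions in the spin direction $\be_1$. For $\theta=0$, this subspace is respected by $R$, $\cI$, $\cQ$ and $\cQ_N$. So the proofs of Theorem \ref{thm:main} and of \eqref{trace} apply within it.

There, $\cH_\pm$ are positive definite Schr\"odinger operators on the half-line with a Dirichlet condition. The operator $\cH_-^{-1}\cH_+^{-1}$ is compact and positivity improving. It has the positive eigenfunction $x\phi$, with eigenvalue $\gamma^{-2}$. By the Perron-Frobenius-Jentzsch theorem this eigenvalue is simple. Thus $k=1$, $U=\Ud$, and
\[
\omega_N-\gamma=\la r,RU\ra_N+O(\|r\|_N^2+\eps^4),\qquad r=\cQ_NRU-R\cQ U .
\]
Take $a>a_*/2$. Since $L\ge K$, both $\eps^4$ and $e^{-bL^2}$ are $o(e^{-2a_*K})$. We may therefore replace $r$ by its Laplacian part, given in \eqref{alias}.

By Lemma \ref{lem:sing}, $|\hat U(\eta)|\lesssim(1+|\eta|)e^{-a_*|\eta|}$. Also $\kappa(\eta)\le2|\eta|(|\eta|-K)$ for $|\eta|\ge K$. Hence $\|r\|_N\lesssim K^2e^{-a_*K}$. Next,
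\[
\la r,RU\ra_N=-\frac1{2L}\sum_{\xi\in\cT^*}\sum_{m\ne0}\sum_{m'}\kappa(\xi+2Km)\,\hat U(\xi+2Km)\cdot\overline{\hat U(\xi+2Km')}.
\]
The terms with $m'\ne0$ contribute $O(K^3e^{-2a_*K})$, by the Cauchy-Schwarz inequality. So do those with $m'=0$ and $|\xi+2Km|\ge2K$. The remaining terms have $m'=0$, $m=\pm1$ and $\xi=\mp p$ with $p>0$. Since $\kappa(2K-p)=2K(K-p)$ and $U$ is real,
\[
\omega_N-\gamma=-\frac{2K}L\re\sum_{p\in\frac\pi L\Z,\ 0<p<K}(K-p)\,\hat U(2K-p)\cdot\hat U(p)+O(K^4e^{-2a_*K}).
\]
By \eqref{dip} and Lemma \ref{lem:sing},
\[
e^{2a_*K}\,\hat U(2K-p)\cdot\hat U(p)=\frac{4\pi^2}{\beta\gamma}\,p(2K-p)\Big(\sum_{j,l}s_js_le^{-2\im Kt_j}e^{\im(t_j-t_l)p}+o(1)\Big)+O(1).
\]
Here the $o(1)$ term is bounded, and it tends to zero as $p\to\infty$, uniformly in $K>p$.

The spacing $\pi/L$ tends to zero. So for $j\ne l$, summation by parts bounds the contribution to $\omega_N-\gamma$ by $O(K^4e^{-2a_*K})$. For $j=l$ we use
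\[
\frac\pi L\sum_p(K-p)\,p\,(2K-p)=\Big(\frac14+o(1)\Big)K^4 .
\]
These terms contribute
\[
-\frac{2K}\pi\cdot\frac{4\pi^2}{\beta\gamma}\cdot\frac{K^4}4\,e^{-2a_*K}\sum_j\cos(2Kt_j),
\]
and all the errors are $o(K^5e^{-2a_*K})$.
\end{proof}

\end{document}
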